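# Exact Approximation Thresholds for the Projection Residue of Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

Projection methods for a generalized variational inequality stop when some element of $F(x)$ has a small projection residue. We determine how well such an element can be found. Suppose that $F(x)$ is compact and convex and that its least residue is at most $\varepsilon$. If $F(x)$ lies in a given ball of radius $R$, one convex program yields a residue of at most $\sqrt{\varepsilon^2+R\varepsilon}$. If $F(x)$ is strongly convex with radius $R$, the bound improves to the positive root of $\beta^3=\varepsilon^2(\beta+R/2)$. Both bounds are exact thresholds. For all fixed rational $\varepsilon,R>0$, guaranteeing any smaller value is NP-hard, in the first case already on the nonnegative orthant and in the second already when $F(x)$ is a ball. With projection oracles, any larger value is reached in a number of steps independent of the dimension, while any smaller value requires exponentially many in the worst case.

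## 1. Introduction

Consider a nonempty closed convex set $X\subset\mathbb R^n$ and a mapping $F:X\to2^{\mathbb R^n}$ with nonempty compact convex values. The generalized variational inequality (GVI) asks for $x^*\in X$ and $\omega^*\in F(x^*)$ with

$$\langle\omega^*,z-x^*\rangle\ge0,\quad\forall z\in X.\tag{1}$$

For $X=\mathbb R^n_+$ this is the generalized complementarity problem [1]. A pair $(x,\xi)$ with $\xi\in F(x)$ solves (1) exactly when its projection residue

$$r(x,\xi)=x-P_X(x-\xi)\tag{2}$$

vanishes. Stopping rules and error bounds are therefore commonly expressed through (2); see [2–4].

In [4], Chen proposed a two-step extragradient method for the GVI. Each iteration begins by asking whether $r(x,\xi)=0$ for *some* $\xi\in F(x)$, and the closing discussion of [4] names the residue as an obstacle to implementation. The exact test is a convex feasibility problem, since it asks whether $-F(x)$ meets the normal cone of $X$ at $x$. An implementation, however, works with a tolerance, and the test then concerns the *least residue*

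$$\rho=\min\{\|r(x,\xi)\|\mid\xi\in F(x)\}.\tag{3}$$

This problem is not convex. If $X=\mathbb R^2_+$, $x=(1,1)$, and $F(x)$ is the segment from $(0,2)$ to $(2,0)$, then the residue has norm $1$ at the ends and $\sqrt2$ at the midpoint. This leads to our question: if $\rho\le\varepsilon$, how small a residue can be found efficiently?

The closest positive result known to us comes from Fukushima's regularized gap function [5], whose multivalued versions are studied in [6]. This function lies between $\|r(x,\xi)\|^2/2$ and $\|\xi\|\,\|r(x,\xi)\|$, so its minimizer over $F(x)$ has residue at most $(2\varepsilon\max_{\xi\in F(x)}\|\xi\|)^{1/2}$. On the negative side, (3) resembles inverse optimization with noisy data [7] and the search for sparse solutions of linear systems [8], both of which are NP-hard. Recent complexity results for variational inequalities [9, 10] concern finding a solution, which is a different task. We know of no earlier study of the approximability of (3).

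Our answer is given by two functions of $\varepsilon\ge0$ and $R>0$:

$$\beta_1(\varepsilon,R)=\sqrt{\varepsilon^2+R\varepsilon},\qquad \beta_2(\varepsilon,R)=\text{the root }\beta\ge0\text{ of }\ \beta^3=\varepsilon^2\Big(\beta+\frac R2\Big).\tag{4}$$

Convex programming attains $\beta_1$ when $F(x)$ lies in a given ball of radius $R$, and $\beta_2$ when $F(x)$ is strongly convex with radius $R$. Unless P = NP, neither value can be lowered in polynomial time, for any fixed positive rational $\varepsilon$ and $R$. The same thresholds hold in the projection oracle model, with no complexity hypothesis. As $\varepsilon\to0$, we have $\beta_1\sim(R\varepsilon)^{1/2}$ and $\beta_2\sim(R\varepsilon^2/2)^{1/3}$. Finally, when $F$ is both continuous and pseudomonotone, as assumed in [4], problem (3) reduces exactly to a least-norm problem. Either property alone leaves it NP-hard.

Several ideas are borrowed. Square-root estimates for the failure of a projection to be affine go back to Zarantonello [11]. Lemma 13 is a normalized form of the known hardness of quadratic and norm maximization over polytopes [12, 13]. Encoding labels by linear forms in independent variables is familiar from [14], and hiding a spike on a small ball from [15]. The rigidity used in Proposition 18 is the single-directional property of [16].

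Section 2 collects definitions and quoted results. Section 3 proves the upper bounds and then the matching lower bounds. Section 4 discusses their scope.

## 2. Preliminaries

We write $B(c,R)$ for the closed Euclidean ball and $P_K$ for the projection onto a nonempty closed convex set $K$.

**Lemma 1** (see [2, 11]). *For $w,w'\in\mathbb R^n$ and $p\in K$, the following hold:*

- (i) *$p=P_K(w)$ if and only if $\langle w-p,z-p\rangle\le0$ for all $z\in K$;*
- (ii) *$\|P_K(w')-P_K(w)\|^2\le\langle P_K(w')-P_K(w),w'-w\rangle$;*
- (iii) *if $K$ is a cone, then $p=P_K(w)$ if and only if $\langle w-p,p\rangle=0$ and $\langle w-p,z\rangle\le0$ for all $z\in K$.*

**Definition 2.** The mapping $F$ is

- (i) pseudomonotone if $\langle u,z-y\rangle\ge0$ implies $\langle v,z-y\rangle\ge0$ whenever $u\in F(y)$ and $v\in F(z)$;
- (ii) lower semicontinuous if, whenever $y^k\to y$ in $X$, every element of $F(y)$ is a limit of elements $u^k\in F(y^k)$.

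**Definition 3** (compare [17]). A compact convex set $C$ is strongly convex with radius $R$ if $C\subset B(\xi+Ru,R)$ whenever $\|u\|=1$ and $\xi$ minimizes $\langle u,\cdot\rangle$ over $C$. The inclusion can be written as

$$\langle u,\xi'-\xi\rangle\ge\frac{\|\xi'-\xi\|^2}{2R},\quad\forall\xi'\in C.\tag{5}$$

Every ball of radius $R$ is such a set.

In complexity statements, polyhedra and polytopes are given by rational linear inequalities, and points and radii are rational. We use the fact that convex quadratic programs can be solved exactly in polynomial time [18]. Our reductions start from the following problem.

**Definition 4.** A label cover instance consists of a bipartite graph $(U,V,E)$ in which all vertices of $U$ have the same positive degree, finite sets $\Sigma,\Sigma'$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge $uv$. A labeling $\ell$ assigns elements of $\Sigma$ to $U$ and elements of $\Sigma'$ to $V$. It satisfies $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. The value of the instance is the largest fraction of edges that a labeling satisfies.

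**Lemma 5** (see [19, 20]). *For each $\delta\in(0,1)$ there are $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\delta^2$.*

The following assumption is in force throughout.

**Assumption 6.** The set $X$ is closed and convex, $x\in X$ is given, and $C=F(x)$ is nonempty, compact, and convex.

## 3. Main Results

Put $Y=x-X$, so that $0\in Y$, and abbreviate $r(x,\xi)$ to $r(\xi)$. A change of variables gives $r(\xi)=P_Y(\xi)$. We fix a minimizer $\xi^*$ of (3). The regularized gap function, viewed as a function of $\xi$, is

$$g(\xi)=\max_{y\in Y}\Big\{\langle\xi,y\rangle-\frac12\|y\|^2\Big\}.\tag{6}$$

**Lemma 7.** *The function $g$ is convex and has the $1$-Lipschitz gradient $r$. If $\bar\xi$ minimizes $g$ over $C$, then*

$$\|r(\xi)-r(\bar\xi)\|^2\le2\big(g(\xi)-g(\bar\xi)\big),\quad\forall\xi\in C.\tag{7}$$

*Proof.* The function $g$ is a maximum of affine functions and equals $\frac12\|\xi\|^2-\frac12\operatorname{dist}(\xi,Y)^2$. This gives the first claim. The objective in (6) is $1$-strongly concave with maximizer $r(\xi)$. Evaluating it at $r(\bar\xi)$ gives

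$$g(\xi)\ge g(\bar\xi)+\langle r(\bar\xi),\xi-\bar\xi\rangle+\tfrac12\|r(\xi)-r(\bar\xi)\|^2,$$

and the inner product is nonnegative by the optimality of $\bar\xi$. $\square$

The next inequality replaces the missing convexity of $\|r\|$.

**Lemma 8.** *For every $\xi\in\mathbb R^n$, with $d=\xi^*-\xi$,*

$$\|r(\xi)\|^2+\langle r(\xi),d\rangle\le\rho^2+\rho\|d\|.\tag{8}$$

*Proof.* Lemma 1(ii) says that $\|r(\xi^*)-r(\xi)-d/2\|\le\|d\|/2$. Hence $\|r(\xi)+d/2\|\le\rho+\|d\|/2$. Squaring gives (8). $\square$

**Theorem 9.** *Let $\varepsilon,R>0$ and suppose that $\rho\le\varepsilon$.*

- (i) *If $C\subset B(c,R)$ and $\bar\xi$ minimizes $g(\xi)+\frac{\varepsilon}{2R}\|\xi-c\|^2$ over $C$, then $\|r(\bar\xi)\|\le\beta_1(\varepsilon,R)$.*
- (ii) *If $C$ has diameter at most $R$ and $\bar\xi$ minimizes $g$ over $C$, then $\|r(\bar\xi)\|\le\beta_1(\varepsilon,R)$.*
- (iii) *If $C$ is strongly convex with radius $R$ and $\bar\xi$ minimizes $g$ over $C$, then $\|r(\bar\xi)\|\le\beta_2(\varepsilon,R)$.*

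*Proof.* Write $\bar r=r(\bar\xi)$ and $d=\xi^*-\bar\xi$.

(i) By optimality,

$$-\langle\bar r,d\rangle\le\frac\varepsilon R\langle\bar\xi-c,d\rangle=\frac{\varepsilon}{2R}\big(\|\xi^*-c\|^2-\|\bar\xi-c\|^2-\|d\|^2\big)\le\frac{\varepsilon}{2R}\big(R^2-\|d\|^2\big).$$

Combining this with (8), we obtain

$$\|\bar r\|^2\le\varepsilon^2+\varepsilon\|d\|+\frac{\varepsilon}{2R}\big(R^2-\|d\|^2\big)=\varepsilon^2+R\varepsilon-\frac{\varepsilon}{2R}\big(R-\|d\|\big)^2.$$

(ii) Here $\langle\bar r,d\rangle\ge0$ and $\|d\|\le R$, so (8) applies directly.

(iii) We may assume that $\bar r\ne0$. Since $\bar\xi$ minimizes $\langle\bar r,\cdot\rangle$ over $C$, inequalities (5) and (8) give

$$\|\bar r\|^2\le\varepsilon^2+\varepsilon\|d\|-\frac{\|\bar r\|\,\|d\|^2}{2R}\le\varepsilon^2+\frac{R\varepsilon^2}{2\|\bar r\|}.$$

The claim follows because $\beta^3/(\beta+R/2)$ increases with $\beta$. $\square$

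**Corollary 10.** *Let $X$ be a polyhedron and let $\varepsilon>0$ be rational.*

- (i) *If $C$ is a polytope in a given ball $B(c,R)$, then in polynomial time one can either find $\xi\in C$ with $\|r(\xi)\|\le\beta_1(\varepsilon,R)$ or certify that $\rho>\varepsilon$.*
- (ii) *If $C$ is a ball of radius $R$, $\rho\le\varepsilon$, and $\nu\in(0,1)$, then one can find $\xi\in C$ with $\|r(\xi)\|\le\beta_2(\varepsilon,R)+\nu$ in time polynomial in the input size and $\log(1/\nu)$.*

*Proof.* For $X=\{z\mid Az\ge b\}$, duality gives

$$g(\xi)=\min_{\lambda\ge0}\Big\{\tfrac12\|\xi-A^{\top}\lambda\|^2+\langle\lambda,Ax-b\rangle\Big\}.$$

Thus, for a polytope $C$, the problem in Theorem 9(i) is a convex quadratic program, and so is the evaluation of $r$. This proves (i). For (ii), minimize $g$ over the ball to accuracy $\nu^2/2$ by the ellipsoid method [21], and apply (7) and Theorem 9(iii). $\square$

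Both bounds can also be approached by a single iteration, which uses two projections per step and involves neither $\varepsilon$ nor $R$.

*Algorithm 11.* Choose $c\in\mathbb R^n$, $\alpha\in(0,1]$, and $N\ge1$. Set $\xi^0=P_C(c)$.

*Step 1.* For $k=0,\dots,N-1$, compute $\xi^{k+1}=P_C(\xi^k-\alpha r(\xi^k))$.

*Step 2.* Return a point $\hat\xi$ of smallest residue among $\xi^0,\dots,\xi^N$.

**Theorem 12.** *Suppose that $\rho\le\varepsilon$. If $C\subset B(c,R)$, or if $C$ has diameter at most $R$, then*

$$\Big(1-\frac\alpha2\Big)\|r(\hat\xi)\|^2\le\beta_1(\varepsilon,R)^2+\frac{R^2}{2\alpha N}.\tag{9}$$

*If $C$ is strongly convex with radius $R$, then $\|r(\hat\xi)\|\le\beta_2(\varepsilon,R)+2R/\sqrt{\alpha N}$.*

*Proof.* Let $d^k=\xi^*-\xi^k$. Under either hypothesis of the first claim, $\|d^0\|\le R$. Put $\mu=(1-\alpha/2)\|r(\hat\xi)\|^2-\varepsilon^2-R\varepsilon$; we may assume that $\mu>0$. By nonexpansiveness and (8),

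$$\|d^{k+1}\|^2\le\|d^k+\alpha r(\xi^k)\|^2\le\|d^k\|^2+2\alpha\Big[\varepsilon^2+\varepsilon\|d^k\|-\Big(1-\frac\alpha2\Big)\|r(\xi^k)\|^2\Big].$$

By induction, $\|d^k\|\le R$ and $\|d^{k+1}\|^2\le\|d^k\|^2-2\alpha\mu$ for $k<N$. Hence $2\alpha\mu N\le R^2$, which is (9).

For the second claim, let $\bar\xi$ minimize $g$ over $C$. Algorithm 11 is the projected gradient method for $g$, so [22, Theorem 3.1] gives

$$g(\xi^N)-g(\bar\xi)\le\frac{\|\xi^0-\bar\xi\|^2}{2\alpha N}\le\frac{2R^2}{\alpha N}.$$

Now apply (7) and Theorem 9(iii). $\square$

Consequently, any target $\gamma$ above the relevant threshold is reached with a number of projections that depends only on $\varepsilon$, $R$, and $\gamma$.

We now turn to targets below the thresholds. Multiplying $x$, $X$, and $C$ by a positive number multiplies all residues by that number, and $\beta_1,\beta_2$ are homogeneous of degree one. To normalize the threshold to $1$, define, for $\tau\in(0,1)$,

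$$R_1(\tau)=\frac{1-\tau^2}{\tau},\qquad R_2(\tau)=\frac{2(1-\tau^2)}{\tau^2}.$$

It follows from (4) that, for $\varepsilon,R>0$ and $j=1,2$,

$$\tau_0=\frac{\varepsilon}{\beta_j(\varepsilon,R)}\quad\text{satisfies}\quad\tau_0\in(0,1),\qquad R_j(\tau_0)=\frac{R}{\beta_j(\varepsilon,R)}.\tag{10}$$

We will also use a random variable $\chi$ that equals $\tau^{-2}$ with probability $\tau^2/(1+\tau^2)$ and equals $\tau^2$ otherwise. Direct calculation gives

$$\mathbb E\chi=1,\qquad\mathbb E(\chi-1)^2=R_1(\tau)^2,\qquad\mathbb E\min\{1,\chi\}^2=\tau^2.\tag{11}$$

Replacing a label cover instance by $|U|$ disjoint copies preserves its value, so we may assume that $|U|=m^2$ for an integer $m$. Let $Q$ be the polytope of all $a\in\mathbb R^{U\times\Sigma}$ such that $a\ge0$, $\sum_ia_{ui}\le1$ for every $u$, and

$$\sum_{i:\,\pi_{uv}(i)=l}a_{ui}=\sum_{i:\,\pi_{u'v}(i)=l}a_{u'i},\quad\forall\,uv,u'v\in E,\ l\in\Sigma'.\tag{12}$$

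**Lemma 13.** *We have $0\in Q\subset B(0,m)$. If a labeling $\ell$ satisfies all edges, then its indicator vector, given by $a_{ui}=1$ for $i=\ell(u)$ and $a_{ui}=0$ otherwise, belongs to $Q$ and has norm $m$. If the value is at most $\delta^2$, then $Q\subset B(0,\delta m)$.*

*Proof.* The first two claims follow from the definition. For the third, take $a\in Q$ and let $b_{vl}$ be the common value in (12). Then $\sum_lb_{vl}\le1$. Label the vertices independently at random, so that $u$ receives $i$ with probability at least $a_{ui}$ and $v$ receives $l$ with probability at least $b_{vl}$. The edge $uv$ is satisfied with probability at least

$$\sum_ia_{ui}\,b_{v,\pi_{uv}(i)}\ge\sum_ia_{ui}^2.$$

Since all vertices of $U$ have the same degree, the value is at least $\|a\|^2/m^2$. $\square$

The next lemma turns a gap in norms into a gap in residues. Let $e=(0,1)\in\mathbb R^{n-1}\times\mathbb R$, and let $K\subset\mathbb R^{n-1}$ be compact and convex with $0\in K\subset B(0,1)$. Writing $R_j=R_j(\tau)$, define

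$$\begin{gathered}s_1=\tau,\qquad s_2=\frac{\tau\sqrt{4-\tau^2}}{2-\tau^2},\qquad Y_j(K)=e+\{t(s_ja,-1)\mid t\ge0,\ a\in K\},\\ C_1=e+(R_1K\times\{0\}),\qquad C_2=B\big((1+R_2)e,R_2\big).\end{gathered}\tag{13}$$

The set $Y_j(K)$ is closed and convex and contains $0$.

**Lemma 14.** *Let $j\in\{1,2\}$, $x=0$, $X=-Y_j(K)$, and $C=C_j$.*

- (i) *If $K$ contains a unit vector, then $\rho\le\tau$.*
- (ii) *If $K\subset B(0,\delta)$ with $\delta\in(0,1)$, then $\rho\ge1-\delta$.*

*Proof.* Write $s=s_j$.

(i) Let $v\in K$ be a unit vector. Take $\xi=e+(d_1v,d_2)$ with $sd_1\ge d_2\ge0$, and put $t=(sd_1-d_2)/(1+s^2)$. Then

$$\xi-e-t(sv,-1)=\frac{d_1+sd_2}{1+s^2}\,(v,s).$$

For $a\in K$ we have $\langle(v,s),(sa,-1)\rangle=s(\langle v,a\rangle-1)\le0$, with equality at $a=v$. By Lemma 1(iii), $r(\xi)=e+t(sv,-1)$, and so

$$\|r(\xi)\|^2=1-2t+(1+s^2)t^2.\tag{14}$$

For $j=1$, take $(d_1,d_2)=(R_1,0)$. Then $\xi\in C_1$ and $t=(1-\tau^2)/(1+\tau^2)$, so (14) equals $\tau^2$.

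For $j=2$, choose $\theta\in(0,\pi/3)$ with $\cos\theta=1-\tau^2/2$, so that $s=\tan\theta$. Take $(d_1,d_2)=R_2(\sin\theta,1-\cos\theta)$. Then $\xi\in C_2$ and

$$t=R_2\cos\theta\,(1-\cos\theta)=(1-\tau^2)\cos\theta>0.$$

Hence (14) equals $1-(1-\tau^2)(2-\tau^2)+(1-\tau^2)^2=\tau^2$.

(ii) Let $\xi=e+(w,h)\in C_j$, and write $r(\xi)=e+t(sa,-1)$ with $t\ge0$ and $a\in K$. The last coordinate shows that $\|r(\xi)\|\ge1-t$. If $t>0$, the orthogonality in Lemma 1(iii) yields

$$t\le t(1+s^2\|a\|^2)=s\langle a,w\rangle-h\le s\delta\|w\|-h.$$

For $j=1$, this is at most $\tau\delta R_1\le\delta$. For $j=2$, we have $h\ge\|w\|^2/(2R_2)$, and therefore

$$t\le\frac{s^2\delta^2R_2}{2}=\delta^2\,\frac{(4-\tau^2)(1-\tau^2)}{(2-\tau^2)^2}\le\delta^2.$$

In both cases $t\le\delta$. $\square$

Call $\tau\in(0,1)$ *admissible* if $\tau=4z/(1+z^2)$ for a rational $z$. Such numbers are dense in $(0,1)$, and they make $s_j$ and $R_j$ rational. If $K=\{a\mid Aa\le b\}$ is a polytope, then

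$$Y_j(K)=\{(w,h)\mid h\le1,\ Aw\le s_j(1-h)b\}.$$

So, for admissible $\tau$, the data in (13) can be written down in time polynomial in the sizes of $K$ and $\tau$.

**Theorem 15.** *Fix rational $\varepsilon,R>0$ and a number $\gamma\ge\varepsilon$. It is NP-hard to distinguish $\rho\le\varepsilon$ from $\rho>\gamma$ in each of the following cases:*

- (i) *$\gamma<\beta_1(\varepsilon,R)$, $X=\mathbb R^n_+$, and $C$ is a polytope contained in $B(x,R)$;*
- (ii) *$\gamma<\beta_2(\varepsilon,R)$, $X$ is a polyhedron, and $C$ is a ball of radius $R$.*

*In particular, in these cases it is NP-hard to find $\xi\in C$ with $\|r(\xi)\|\le\gamma$, given that $\rho\le\varepsilon$.*

*Proof.* Let $j=1$ in case (i) and $j=2$ in case (ii), and take $\tau_0$ from (10). Choose an admissible $\tau<\tau_0$ so close to $\tau_0$ that $\sigma=R/R_j(\tau)>\gamma$. Since $\tau/R_j(\tau)$ increases with $\tau$, we also have $\sigma\tau\le\varepsilon$. After scaling by $\sigma$, it suffices to construct instances with radius $R_j=R_j(\tau)$ for which it is NP-hard to distinguish $\rho\le\tau$ from $\rho>\gamma/\sigma$. We start from Lemma 5, with $\delta$ so small that $1-\delta\max\{1,R_1\}>\gamma/\sigma$.

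For (ii), apply Lemmas 13 and 14 with $K=Q/m$ and $j=2$.

For (i), realize $\chi$ as a function on a finite set $S$ with the uniform distribution. This is possible because $\tau$ is rational, and we may take $|S|$ to be a perfect square. Index the coordinates by pairs $(u,y)\in U\times S^\Sigma$. Their number $n=m^2|S|^{|\Sigma|}$ is a perfect square, and it is polynomially bounded because $S$ and $\Sigma$ are fixed. Put

$$x=\frac{(1,\dots,1)}{\sqrt n},\qquad(Ta)_{u,y}=\frac1{\sqrt n}\sum_{i\in\Sigma}a_{ui}\big(\chi(y_i)-1\big),\qquad C=x+TQ.\tag{15}$$

For uniform $y$, the variables $\chi(y_i)-1$ are independent and centered. Hence (11) gives $\|Ta\|=R_1\|a\|/m$. It follows that $C\subset B(x,R_1)$. It also follows that $T$ is injective, so linear algebra gives an inequality description of $C$ in polynomial time.

On the orthant, $r(\xi)$ is the componentwise minimum of $x$ and $\xi$. Suppose that a labeling $\ell$ satisfies all edges. Its indicator vector gives the point $\xi\in C$ with $\xi_{u,y}=\chi(y_{\ell(u)})/\sqrt n$, and $\|r(\xi)\|=\tau$ by (11).

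Suppose instead that the value is at most $\delta^2$. Then $C\subset B(x,\delta R_1)$ by Lemma 13. The residue at $\xi=x$ has norm $1$, and $r$ is nonexpansive. Hence $\rho\ge1-\delta R_1>\gamma/\sigma$. $\square$

The dimension in (13) does not depend on $\tau$. For this reason the exponents $1/2$ and $2/3$ cannot be raised even at the price of an exponential factor.

**Theorem 16.** *Assume that P $\ne$ NP, and fix an integer $q\ge1$ and a number $p\le1$. No polynomial-time algorithm for polyhedral $X$ always finds $\xi\in C$ with*

$$\|r(\xi)\|\le2^{n^q}\big(\rho+R^{1-p}\rho^p\big)\tag{16}$$

*in either of the following cases:*

- (i) *$p>1/2$ and $C$ is a polytope in a given ball of radius $R$;*
- (ii) *$p>2/3$ and $C$ is a ball of radius $R$.*

*Proof.* Use (13) with $K=Q/m$ and $\delta=1/2$, taking $j=1$ in case (i) and $j=2$ in case (ii). Let $\tau=4z/(1+z^2)$ with $z=2^{-L}$. Note that $R_j\le2\tau^{-j}$ and that $\nu=(j+1)p-j>0$.

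If the label cover instance has value $1$, then $\rho\le\tau$, and the right side of (16) is at most $2^{n^q}(\tau+2\tau^\nu)$. This is less than $1/2$ for a suitable $L=O(n^q)$. If the value is at most $1/4$, every residue has norm at least $1/2$. An algorithm achieving (16) would therefore distinguish the two cases of Lemma 5 in polynomial time. $\square$

Next we remove the complexity hypothesis. In the following theorem, one of the sets is unknown and is accessed through exact projections at adaptively chosen points. The algorithm may be randomized, and all other computation is free.

**Theorem 17.** *Fix $\varepsilon,R,\gamma>0$ and consider one of the following classes of instances, all with $\rho\le\varepsilon$:*

- (i) *$\gamma<\beta_1(\varepsilon,R)$, $X=\mathbb R^n_+$, and the unknown set $C$ contains $x$ and has diameter at most $R$;*
- (ii) *$\gamma<\beta_2(\varepsilon,R)$, $C$ is a known ball of radius $R$, and $X$ is unknown.*

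*There is $\kappa>0$ such that the following holds for all large $n$. If an algorithm makes at most $N$ queries and, on every instance of the class, returns $\xi\in C$ with $\|r(\xi)\|\le\gamma$ with probability at least $1/2$, then $N\ge\exp(\kappa n)$.*

*Proof.* (i) Rescale so that $\gamma<1<\beta_1(\varepsilon,R)$, and let $\tau=\tau_0$. By (10), $\tau<\varepsilon$ and $R_1<R$. Choose $\delta>0$ with $R_1+2\delta\le R$ and $1-\delta>\gamma$. Let $x$ be as in (15), let $\omega=(\chi_1,\dots,\chi_n)/\sqrt n$ for independent copies $\chi_i$ of $\chi$, and put

$$B=B(x,\delta),\qquad C_\omega=\operatorname{conv}(B\cup\{\omega\}).$$

By (11) and the law of large numbers, $\|r(\omega)\|\to\tau$ and $\|\omega-x\|\to R_1$ in probability. Hence $C_\omega$ belongs to the class with probability $1-o(1)$.

Call a point $w$ *revealing* if $\langle w-x,\omega-x\rangle>\delta\|w-x\|$. If $w$ is not revealing, then $\langle w-P_B(w),\omega-P_B(w)\rangle\le0$, and so $P_{C_\omega}(w)=P_B(w)$ by Lemma 1(i). By Hoeffding's inequality, a fixed point is revealing with probability at most $\exp(-2\delta^2\tau^4n)$.

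Fix the random choices of the algorithm and run it with the oracle $P_B$. Its queries and its output are at most $N+1$ points that do not depend on $\omega$. If none is revealing, the run on $C_\omega$ is identical. In that event an output belonging to $C_\omega$ equals its own projection, so it lies in $B$ and has residue at least $1-\delta>\gamma$. Averaging over the random choices and over $\omega$ gives

$$\tfrac12-o(1)\le(N+1)\exp(-2\delta^2\tau^4n).$$

(ii) Rescale so that $\beta_2(\varepsilon,R)=1$, and let $\tau=\varepsilon$, so that $R=R_2$. Choose $\delta>0$ with $1-\delta>\gamma$. Let $v\in\mathbb R^{n-1}$ have independent uniform coordinates $\pm(n-1)^{-1/2}$, and put

$$Y^0=Y_2\big(B(0,\delta)\big),\qquad Y^v=Y_2\big(\operatorname{conv}(B(0,\delta)\cup\{v\})\big).$$

By Lemma 14(i), the instance $x=0$, $X=-Y^v$, $C=C_2$ belongs to the class. Querying $P_X$ is equivalent to querying $P_{Y^v}$.

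Call $\zeta=e+(w,h)$ revealing if $\langle w,v\rangle>\delta\|w\|$. For fixed $\zeta$, this has probability at most $\exp(-\delta^2(n-1)/2)$. The horizontal sections of $Y^0$ are balls centered on the vertical axis, so $\zeta-P_{Y^0}(\zeta)=(\lambda w,h')$ with $\lambda\ge0$. Lemma 1(iii) gives $s_2\delta\lambda\|w\|\le h'$. If $\zeta$ is not revealing, it follows that $\langle(\lambda w,h'),(s_2v,-1)\rangle\le0$, and hence $P_{Y^v}(\zeta)=P_{Y^0}(\zeta)$.

Now run the algorithm on $Y^0$, as in part (i). If neither a query nor the output is revealing, the run on $Y^v$ is identical, and an output in $C_2$ has residue at least $1-\delta>\gamma$ by Lemma 14(ii). Therefore $\frac12\le(N+1)\exp(-\delta^2(n-1)/2)$. $\square$

Finally, we return to the hypotheses of [4]. Let $\Pi$ be the orthogonal projection onto the linear span of $X-X$.

**Proposition 18.** *If $F$ is pseudomonotone and lower semicontinuous on $X$, then every minimizer of $\|\Pi\xi\|$ over $F(x)$ attains $\rho$.*

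*Proof.* We first show that $\Pi F(x)$ lies on a ray from the origin (compare [16]). Let $y$ be in the relative interior of $X$, and let $u,v\in\Pi F(y)$. If $\langle u,v\rangle<\|u\|\|v\|$, then $h=u/\|u\|-v/\|v\|$ satisfies $\langle u,h\rangle>0>\langle v,h\rangle$. For small $t>0$ we have $y+th\in X$, and pseudomonotonicity gives $\langle\zeta,h\rangle\ge0$ for all $\zeta\in F(y+th)$. Lower semicontinuity then yields $\langle v,h\rangle\ge0$, a contradiction. So $\langle u,v\rangle=\|u\|\|v\|$. By lower semicontinuity, this identity extends to every $y\in X$.

Since $Y$ lies in the range of $\Pi$, we have $r(\xi)=r(\Pi\xi)$. It remains to check that $\|r(tu)\|$ is nondecreasing for $t\ge0$. For $0\le s<t$, parts (i) and (ii) of Lemma 1 give

$$\langle r(su),r(tu)-r(su)\rangle\ge s\langle u,r(tu)-r(su)\rangle\ge0,$$

and hence $\|r(su)\|\le\|r(tu)\|$. $\square$

**Remark 19.** Neither hypothesis of Proposition 18 can be dropped. The polytope $C$ in (15) is the value at $x$ of the constant mapping $F\equiv C$, which is Lipschitz continuous. It is also the value at $x$ of the subdifferential of $y\mapsto\max_{\xi\in C}\langle\xi,y-x\rangle$, which is monotone and upper semicontinuous. So Theorem 15(i) holds within each of these classes.

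For both mappings, all values lie in $C$, whose points have coordinates at least $\tau^2/\sqrt n$. Hence the GVI has the unique solution $0$, and $\langle\zeta,y\rangle\ge0$ for all $y\in X$ and $\zeta\in F(y)$. The stopping test is therefore hard even on instances whose solution is known.

## 4. Discussion

Under the assumptions of [4], the least residue is obtained from one least-norm problem. For general compact convex values, the rule "stop if some element of $F(x)$ has residue at most $\varepsilon$" is NP-hard to apply. It can be replaced by computing the element in Theorem 9 and comparing its residue with $\beta_1$ or $\beta_2$. The new rule accepts every point that the original one accepts. By Theorems 15 and 17, no efficient rule with this property can guarantee a smaller residue on the corresponding class, in the models stated there.

The lower bounds concern the worst case as the dimension grows, and they do not exclude better results for particular pairs $X$, $F(x)$. Also, we have shown that the diameter bound in Theorem 9(ii) is optimal only in the oracle model. We do not know whether improving its constant is NP-hard for explicitly given polytopes.
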